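\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\MG}{\mathrm{MenuGap}}
\newcommand{\AG}{\mathrm{AlignGap}}
\newcommand{\vol}{\mathrm{vol}}

\title{Random Walks and the Limits of Online Frameworks\\ for Infinite Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

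\begin{document}
\maketitle

\begin{abstract}
A seller offers $k$ items to one additive buyer with correlated values. Psomas, Schvartzman and Weinberg showed that behind every infinite separation between optimal revenue and bundling revenue lies a sequence $X$ of valuations with $\MG(X)=\infty$. They also studied whether the allocations witnessing this can be produced by one particular rule, which makes each allocation parallel to its valuation. We ask the same question of all \emph{online} rules, which choose each allocation from the valuations seen so far.

Our first main result is that no online rule witnesses every infinite separation. For two items, we give a random walk whose MenuGap is almost surely infinite, but on which every online rule collects at most $1$ in expectation, the same as bundling. Rules with any lookahead fixed in advance also fail, as do all continuous rules. Our second main result bounds the best competitive ratio of an online rule on $N$ points. For two items it is $N^{1/4}$, up to a factor $O(\log N)$. For every fixed $k\geq 2$ it is $\Omega(N^{1/2-1/(2k)})$ and $O(\sqrt N\log N)$. For $2\log_2N+4\leq k\leq 2^N$ it is $\sqrt{N\log k}$, up to factors polylogarithmic in $N$.

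As a corollary, there is a random two-item prior whose optimal revenue is almost surely infinite, but on which a seller who meets the types from lowest to highest, and never withdraws an offer, cannot beat bundling in expectation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a seller wants to maximize her revenue from one additive buyer, whose values for $k$ items follow a distribution $\D$. With one item, a posted price is optimal~\cite{Myerson}. With independent items, either selling separately or selling the grand bundle is optimal up to a constant~\cite{BILW}. With correlated items, the optimal revenue $\Rev(\D)$ can be infinite while the bundling revenue $\BRev(\D)$, and with it the revenue of every finite menu, is finite~\cite{BCKW,HN19}.

Hart and Nisan~\cite{HN19} build these separations from two sequences: valuations $X=(\vec x_i)$ and allocations $Q=(\vec q_i)$. Each $\vec x_i$ should prefer $\vec q_i$ to all earlier allocations by some margin, and the margins should have an infinite sum. The largest sum attainable for a given $X$ is called $\MG(X)$. Psomas, Schvartzman and Weinberg~\cite{PSW22} prove that this framework is complete: whenever $\Rev(\D)/\BRev(\D)=\infty$, the support of $\D$ contains an $X$ with infinite MenuGap.

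This leaves open how $Q$ should be obtained from $X$. The original constructions simply take $\vec q_i=\vec x_i$. The second main theorem of~\cite{PSW22} states that this rule misses some separations, even if each $\vec q_i$ may be rescaled. One could still hope for a better rule. The margin of $\vec x_i$ involves only the first $i$ allocations, so it is natural to build the menu from the bottom up, choosing $\vec q_i$ as an arbitrarily complicated function of $\vec x_1,\dots,\vec x_i$.

We provide two main results. The first shows that every such rule misses some infinite separation (Theorem~\ref{thm:infinite}), even when it may look ahead by any amount fixed in advance (Theorem~\ref{thm:lookahead}). The second bounds how much MenuGap a sequence of $N$ points can hide from such rules (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For two items, the threshold is of order $N^{1/4}$.

Our examples are random walks, and the proof uses both directions of time. Read forwards, the walk is a martingale, and Jensen's inequality holds every online rule to the revenue of bundling. Read backwards, its increments again form a martingale, and now the convexity that hurt the online rule forces a greedy choice of $Q$ to collect a large sum.

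Section~\ref{sec:prelims} gives definitions. Section~\ref{sec:results} states our results and discusses related work. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the main proofs.

\section{Preliminaries}\label{sec:prelims}

A mechanism is a menu of options $(\vec q,p)$, with allocation probabilities $\vec q\in[0,1]^k$ and price $p\geq0$, which includes $(\vec 0,0)$. A buyer with values $\vec v\in\R_{\geq0}^k$ takes an option maximizing $\vec v\cdot\vec q-p$. Any fixed tie-breaking rule may be used. $\Rev(\D)$ is the supremum of the expected payment over all mechanisms, and $\BRev(\D)$ is the supremum over single prices for the grand bundle.

Only the directions of valuations matter below, so we take all $\vec x_i$ in the simplex $\Sx_k:=\{\vec x\in\R^k_{\geq0}:\|\vec x\|_1=1\}$. Allocations then correspond exactly to affine functions from $\Sx_k$ to $[0,1]$. For $k=2$ we identify $(y,1-y)$ with $y\in[0,1]$.

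\subsection*{Brief Overview of~\cite{HN19,PSW22}}

\begin{definition}[\cite{HN19,PSW22}]
Let $X=(\vec x_i)_{i=1}^N$ be points of $\Sx_k$, with $N\leq\infty$, and let $Q=(\vec q_i)_{i=0}^N$ be points of $[0,1]^k$ with $\vec q_0=\vec 0$. Set
\[
\gap_i^{X,Q}:=\min_{0\leq j<i}(\vec q_i-\vec q_j)\cdot\vec x_i,
\qquad
\MG(X):=\sup_Q\sum_i\gap_i^{X,Q}.
\]
\end{definition}

For every $X$, there are distributions supported on multiples of its points whose ratio $\Rev/\BRev$ approaches or exceeds $\MG(X)$~\cite[Proposition~7.1]{HN19}. Conversely, the support of every $\D$ contains, up to scaling, an $X$ with $\MG(X)\geq\Rev(\D)/(9\BRev(\D))$~\cite[Theorem~6]{PSW22}. Our proofs use neither fact.

We will not charge a rule for negative gaps. Write $f_i(\vec x):=\max_{0\leq j\leq i}\vec q_j\cdot\vec x$. These functions are convex, and $0=f_0\leq f_1\leq\dots\leq1$ on $\Sx_k$. Define
\[
\Gain(X,Q):=\sum_i\max\{0,\gap_i^{X,Q}\}=\sum_i\big(f_i(\vec x_i)-f_{i-1}(\vec x_i)\big).
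\]

\begin{observation}\label{obs:gain}
$\MG(X)=\sup_Q\Gain(X,Q)$. Moreover, $1\leq\MG(X)\leq N$, and inserting points into $X$ never decreases its MenuGap.
\end{observation}
\begin{proof}
We argue as in~\cite[Lemma~8]{PSW22}. Say that we \emph{skip} $\vec x_i$ if we give it its favorite earlier allocation, which makes its gap zero. Given $Q$, go through the points in order and skip those whose gap was negative. No other gap decreases, which proves the equality. Inserted points can likewise be skipped. Finally, every gap is at most $1$, and setting $\vec q_i=\vec 1$ for all $i\geq1$ gains $1$.
\end{proof}

In this notation, the quantity $\AG(X)$ of~\cite{PSW22} is the supremum of $\Gain(X,Q)$ over those $Q$ in which each $\vec q_i$ is a multiple of $\vec x_i$. Their Theorem~9 states that some two-item sequence has $\AG(X)\leq6$ and $\MG(X)=\infty$.\footnote{Numbering refers to the May 2022 arXiv version. The proof there bounds AlignGap using the inequality $\max\{0,s\}-s\leq0$ (Observation~22), which fails for $s<0$. We do not rely on that theorem, and Theorem~\ref{thm:infinite} below gives an independent proof of its statement.}

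\section{Our Results}\label{sec:results}

\begin{definition}
An \emph{online rule} chooses each $\vec q_i$ as a function of $\vec x_1,\dots,\vec x_i$ and of a random seed independent of $X$. Given a function $L:\mathbb N\to\mathbb N$ with $L(i)\geq i$, a \emph{rule with lookahead $L$} may instead use $\vec x_1,\dots,\vec x_{L(i)}$.
\end{definition}

We place no limit on memory or computation. A rule could therefore hard-code a good $Q$ for any one sequence, and an example which defeats all rules at once has to be random. Our first main result gives such an example.

\begin{theorem}\label{thm:infinite}
There is a random infinite sequence $X$ in $\Sx_2$ such that:
\begin{enumerate}
\item[(a)] $\MG(X)=\infty$ almost surely;
\item[(b)] $\E[\Gain(X,Q)]\leq1$ for every online rule;
\item[(c)] $\E[\AG(X)]\leq2$.
\end{enumerate}
In particular, every online rule has expected gain at most $1$ on some fixed sequence of infinite MenuGap.
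\end{theorem}

The constant in (b) is optimal, because allocating the grand bundle gains $1$. Part (c) is stated separately since AlignGap allows the scalars to be chosen with hindsight. Lookahead does not change the conclusion beyond the constant.

\begin{theorem}\label{thm:lookahead}
For every $L$, there is a random infinite sequence $X$ in $\Sx_2$ such that $\MG(X)=\infty$ almost surely, and $\E[\Gain(X,Q)]\leq17/8$ for every rule with lookahead $L$.
\end{theorem}

\begin{corollary}\label{cor:continuous}
Let $X\mapsto Q(X)$ be defined on all infinite sequences in $\Sx_2$ and continuous in the product topologies. Then some $X$ has $\MG(X)=\infty$ and $\Gain(X,Q(X))\leq3$.
\end{corollary}

We now translate to revenue. Let $\D_X$ draw $\vec v_i:=2^{i-1}\vec x_i$ with probability $2^{-i}$, and $\vec 0$ with any remaining probability. This is a version of the construction in~\cite{HN19}, and $\BRev(\D_X)=1$ when $X$ is infinite.

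\begin{definition}
An \emph{online seller} meets the types $\vec v_1,\vec v_2,\dots$ of $\D_X$ in order. After observing $\vec v_i$, she may add finitely many options to her menu, but may not withdraw any. Type $i$ then buys from the current menu, paying some $p_i$. Her revenue is $\sum_i2^{-i}p_i$.
\end{definition}

An online seller sees each customer's values exactly, and need not worry that low types will take later offers. Her only handicap is that she has not yet seen the higher types.

\begin{lemma}\label{lem:revenue}
If $Q$ lists the allocations bought from an online seller, then her revenue is at most $\Gain(X,Q)$. Conversely, every online rule yields an online seller with revenue at least $\Gain(X,Q)/8$. Furthermore, $\MG(X)/8\leq\Rev(\D_X)\leq\MG(X)$.
\end{lemma}

Combining this with Theorem~\ref{thm:infinite} gives the following.

\begin{corollary}\label{cor:revenue}
There is a random two-item distribution $\D_X$ with $\BRev(\D_X)=1$ and, almost surely, $\Rev(\D_X)=\infty$, on which every online seller has expected revenue at most $1$. This holds even if the seller knows the law of $X$.
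\end{corollary}

Our second main result is quantitative. Let $R_k(N)$ be the infimum of all $R$ such that some online rule has $\E[\Gain(X,Q)]\geq\MG(X)/R$ on every sequence of $N$ points in $\Sx_k$. By Lemma~\ref{lem:revenue}, this is also, up to a constant, the best competitive ratio of an online seller against $\Rev$ on distributions of the form $\D_X$. Below, $c$ and $C$ are positive absolute constants, and $k,N\geq2$.

\begin{theorem}\label{thm:lower}
For all $k$ and $N$, $R_k(N)\geq\frac ck\,N^{\frac12-\frac1{2k}}$. If $2\log_2N+4\leq k\leq2^N$, then also $R_k(N)\geq c\sqrt{N\log k}/\log^2N$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $B:=CN^{1/4}$ if $k=2$, and $B:=C\sqrt{N\log k}$ otherwise. For every integer $T\geq1$, there is a deterministic online rule which gains at least $T$ on every sequence of $N$ points with $\MG(X)>BT$. Consequently, $R_k(N)=O(B\log N)$.
\end{theorem}

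For two items, then, a random sequence can have expected MenuGap $cN^{1/4}$ while no online rule beats bundling (Proposition~\ref{prop:finite}), whereas MenuGap above $CTN^{1/4}$ lets an online rule gain $T$. The two theorems also match up to logarithms when $k$ is at least logarithmic in $N$. For fixed $k\geq3$ they leave a gap of $1/(2k)$ in the exponent, which we do not close.

Theorem~\ref{thm:infinite}(a,b) and Theorem~\ref{thm:lower} are proved in Section~\ref{sec:lower}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. The remaining proofs are in the appendices.

\subsection*{Additional Related Work}

The closest works are~\cite{BCKW,HN13,HN19,PSW22}, discussed above. Assadi, Kher, Li and Schvartzman~\cite{AKLS} adapt MenuGap to buyers who may purchase several options. Makur, Mertzanidis, Psomas and Terzoglou~\cite{MMPT} give a necessary condition for large separations in terms of total variation distance. Other work bounds the separation for smoothed distributions~\cite{PSW19} and for Markov random fields~\cite{CO,LPS}. We are not aware of earlier work on choosing $Q$ online.

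Several of our tools come from elsewhere. Proving lower bounds through a random input is Yao's principle~\cite{Yao}. The cutting procedure in Section~\ref{sec:cutting} was suggested by the Double Coverage server algorithm~\cite{CKPV}, run in reverse time. Volume arguments for nested convex bodies appear, with a different objective, in convex body chasing~\cite{ABCGL}. The phases in Section~\ref{sec:rule} are those of marking algorithms for paging~\cite{FKLMSY}, and the allocations there are a logarithmic scoring rule. Finally, $\sqrt{N\log k}$ is the order of the maximal $\ell_1$-variation of a martingale in $\Sx_k$~\cite{Neyman}, and our example for large $k$ uses the same idea of letting independent coordinates move in turn. Large variation alone does not imply large MenuGap: a sequence alternating between two points has MenuGap at most $2$.

\section{No Online Framework is WLOG: A Random Walk in Both Directions}\label{sec:lower}

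We first show that online rules gain little on any martingale. We then show that random walks have large MenuGap. It then remains to keep the walk inside the simplex.

\subsection{Upper Bounding Online Rules via Martingales}

\begin{lemma}\label{lem:martingale}
If $X$ is a martingale in $\Sx_k$, then every online rule has $\E[\Gain(X,Q)]\leq1$.
\end{lemma}
\begin{proof}
Fix the seed. For $i\geq2$, the convex function $f_{i-1}$ is determined by $\vec x_1,\dots,\vec x_{i-1}$. Jensen's inequality gives $\E[f_{i-1}(\vec x_i)]\geq\E[f_{i-1}(\vec x_{i-1})]$. The expected gain of the first $n$ points therefore telescopes to at most $\E[f_n(\vec x_n)]\leq1$. For infinite $X$, apply monotone convergence.
\end{proof}

\subsection{Lower Bounding MenuGap via Backward Cutting}\label{sec:cutting}

Let $d:=k-1$, and identify a point of $\Sx_k$ with the vector $\vec y$ of its first $d$ coordinates.

\begin{proposition}\label{prop:cutting}
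Fix $s_1,\dots,s_N>0$ and $T>0$, and let $S:=\sum_ts_t$ and $V:=\sum_ts_t^2$. Let $\vec\xi_1,\dots,\vec\xi_N$ be independent and uniform on $\{\pm\vec e_1,\dots,\pm\vec e_d\}$, and let $\vec w_t:=\sum_{u\leq t}s_u\vec\xi_u$. With probability at least
\[
1-\frac{2\,(T+\sqrt{dV})\,(2T)^{1/d}}{S},
\]
every translate of $(\vec w_1,\dots,\vec w_N)$ which lies in the simplex has MenuGap at least $T/3$.
\end{proposition}

We maintain a convex body of candidate allocations and visit the points from last to first. Each point takes its favorite candidate. It then cuts a cap off the body, so that no earlier point can use anything in the cap. The depth of the cut is its gap. We stop each cut as soon as the exposed face is large. This keeps the loss of volume small. It also means that the next random step finds a corner of the face that is substantially better than its center.

\begin{proof}
Let $\vec z_t:=\vec w_t-\vec w_N$ for $0\leq t\leq N$. For a compact convex set $K$ of pairs $(a,\vec b)\in\R\times\R^d$, write $h_K(\vec z):=\max_{(a,\vec b)\in K}(a+\vec b\cdot\vec z)$. Start with $K_N:=[0,1]^{d+1}$, and for $t=N,\dots,1$ do the following:
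\begin{itemize}
\item Let $H_t:=h_{K_t}(\vec z_t)$, and let $(a_t,\vec b_t)\in K_t$ attain this maximum.
\item For $g\geq0$, let $F_t(g):=\{\vec b:(H_t-g-\vec b\cdot\vec z_t,\ \vec b)\in K_t\}$ be the slice at depth $g$.
\item Let $g_t$ be the least $g\geq0$ such that $\vol_d(F_t(g))\geq\frac1{2T}$ or $g+\sum_{u>t}g_u=T$. It exists because the slice volumes of a compact set are upper semicontinuous.
\item Let $K_{t-1}:=\{(a,\vec b)\in K_t:a+\vec b\cdot\vec z_t\leq H_t-g_t\}$ and $F_t:=F_t(g_t)$.
\end{itemize}
Put $G:=\sum_tg_t\leq T$. By Fubini's theorem, step $t$ removes volume $\int_0^{g_t}\vol_d(F_t(g))\,dg\leq g_t/(2T)$. So every $K_t$ has volume at least $1/2$, and the procedure is well defined. By convexity, every $F_t$ is nonempty. Put also $H_0:=h_{K_0}(\vec z_0)$. Two claims complete the proof.

\begin{claim}
Every translate $(\vec y_1,\dots,\vec y_N)$ of the walk which lies in the simplex has MenuGap at least $G/3$.
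\end{claim}
\begin{proof}
To $(a,\vec b)\in[0,1]^{d+1}$ associate the affine function $\vec y\mapsto\frac13\big(1+a+\vec b\cdot(\vec y-\vec y_N)\big)$. On the simplex, both $\vec b\cdot\vec y$ and $\vec b\cdot\vec y_N$ lie in $[0,1]$. So this function takes values in $[0,1]$, and is an allocation. Its value at $\vec y_t$ is $\frac13(1+a+\vec b\cdot\vec z_t)$.

Let $\vec q_t$ be the allocation associated to $(a_t,\vec b_t)$. At $\vec y_t$, it exceeds every allocation coming from $K_{t-1}$ by at least $g_t/3$. These include $\vec q_1,\dots,\vec q_{t-1}$. Since $K_{t-1}$ is nonempty and allocations are nonnegative, $\vec q_t$ also exceeds $\vec q_0$ by at least $g_t/3$.
\end{proof}

\begin{claim}
$\Pr[G<T]\leq2(T+\sqrt{dV})(2T)^{1/d}/S$.
\end{claim}
\begin{proof}
The slice at depth $g_t$ belongs to $K_{t-1}$, and $\vec z_{t-1}=\vec z_t-s_t\vec\xi_t$. Hence
\begin{equation}\label{eq:step}
H_{t-1}\ \geq\ H_t-g_t+s_t\max_{\vec b\in F_t}(-\vec\xi_t\cdot\vec b).
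\end{equation}
The set $F_t$ is determined by $\vec\xi_{t+1},\dots,\vec\xi_N$, and so is independent of $\vec\xi_t$. Let $\omega_j$ be its width in coordinate $j$. Averaging over the $2d$ values of $\vec\xi_t$ gives
\[
\E\Big[\max_{\vec b\in F_t}(-\vec\xi_t\cdot\vec b)\ \Big|\ F_t\Big]
=\frac1{2d}\sum_{j=1}^d\omega_j
\geq\frac12\Big(\prod_{j=1}^d\omega_j\Big)^{1/d}
\geq\frac12\vol_d(F_t)^{1/d}.
\]
The first inequality is AM--GM, and the second holds because $F_t$ fits in a box with sides $\omega_j$. If $G<T$, then every $F_t$ has volume at least $1/(2T)$. Summing \eqref{eq:step} over $t$ and taking expectations, we get
\[
\E[H_0-H_N+G]\ \geq\ \frac S2\,(2T)^{-1/d}\,\Pr[G<T].
\]
Now $H_N=1$, $G\leq T$ and $H_0\leq1+\|\vec z_0\|_1$. Also $\E\|\vec z_0\|_1\leq(d\,\E\|\vec z_0\|_2^2)^{1/2}=\sqrt{dV}$. So the left side is at most $T+\sqrt{dV}$.
\end{proof}

On the event $G=T$, the first claim gives the conclusion.
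\end{proof}

\subsection{Description of our infinite construction}\label{sec:infinite}

We use a random harmonic series, slowed down near the boundary. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $y_0:=1/2$.
\begin{itemize}
\item Let $\alpha_t$ be the largest integer power of $2$ which is at most $\frac18\min_{u\leq t}\min\{y_u,1-y_u\}$.
\item Let $s_t:=\alpha_{t-1}/t$ and $y_t:=y_{t-1}+s_t\xi_t$.
\item Let $X:=(y_t)_{t\geq1}$.
\end{itemize}
The step sizes are nonincreasing, $s_t\leq1/(16t)$, and $s_t$ is determined by $y_0,\dots,y_{t-1}$. So $X$ is a martingale in $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}(a,b)]
Part (b) is Lemma~\ref{lem:martingale}. For (a), we first show that $\alpha_t$ is almost surely eventually constant. Let $c_t:=s_t/y_{t-1}\leq1/(8t)$. Then
\[
\ln y_t-\ln y_{t-1}=\ln(1+c_t\xi_t)\geq c_t\xi_t-c_t^2.
\]
The martingale $\sum_tc_t\xi_t$ is bounded in $L^2$, so it converges almost surely. Hence $\inf_ty_t>0$, and by symmetry $\sup_ty_t<1$. Thus $\alpha_t$ decreases only finitely often.

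Next, fix an integer $n$ and a power $\alpha$ of $2$, and consider the walk $\big(\alpha\sum_{u=n+1}^t\xi_u/u\big)_{t>n}$. Along its prefixes, $S\to\infty$ while $V$ stays bounded. Apply Proposition~\ref{prop:cutting} to these prefixes for $T=1,2,\dots$. It shows that, almost surely, every translate of this walk which lies in $[0,1]$ has infinite MenuGap. Almost surely this holds for all of the countably many pairs $(n,\alpha)$, and a tail of $X$ is such a translate. Observation~\ref{obs:gain} finishes the proof.
\end{proof}

\subsection{Wrapping Up}

For a finite horizon, we use equal steps.

\begin{proposition}\label{prop:finite}
For all $k\geq2$ and $N\geq1$, there is a martingale $X$ of $N$ points in $\Sx_k$, with $\E[\vec x_1]=\vec 1/k$, such that
\[
\E[\MG(X)]\geq\frac{N^{\frac12-\frac1{2k}}}{768\,k}.
\]
\end{proposition}
\begin{proof}
Start the walk of Proposition~\ref{prop:cutting} at $\vec 1/k$, with every $s_t=1/(8k\sqrt N)$. Freeze it as soon as one of the $k$ coordinates falls below $1/(2k)$. The result is a martingale in $\Sx_k$. We have $S=\sqrt N/(8k)$ and $V=1/(64k^2)$. The final variances of the $k$ coordinates of the unfrozen walk sum to $2V$. By Kolmogorov's maximal inequality, the walk freezes with probability at most $(2k)^2\cdot2V=1/8$.

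Let $T:=\frac12(S/8)^{d/k}$, so that $T/3\geq N^{d/(2k)}/(384k)$. If $T<1$, we are done because $\MG(X)\geq1$. Otherwise $\sqrt{dV}\leq T$, and the failure probability in Proposition~\ref{prop:cutting} is at most $2(2T)^{k/d}/S=1/4$. So $\MG(X)\geq T/3$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:martingale}, $R_k(N)\geq\E[\MG(X)]$ for every martingale $X$ of $N$ points in $\Sx_k$. Proposition~\ref{prop:finite} gives the first bound.

For the second, let $k_0:=\lceil\log_2N\rceil+1$, $r:=\lfloor\log k/\log(2k_0)\rfloor$ and $n:=\lfloor N/r\rfloor$. The assumptions on $k$ give $1\leq r\leq N$. Take independent copies $X^1,\dots,X^r$ of the martingale of Proposition~\ref{prop:finite}, each with $k_0$ items and $n$ points. Since $n^{1/(2k_0)}\leq\sqrt2$, each has expected MenuGap $\Omega(\sqrt n/k_0)$. Take also independent fair bits $\beta_1,\dots,\beta_r$.

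Our items are the tuples $((a_j,b_j))_{j\leq r}\in([k_0]\times\{0,1\})^r$, and there are at most $k$ of them. We view a valuation as a probability distribution over items. The sequence has $r$ stages. The $t$-th point of stage $i$ is the product distribution in which:
\begin{itemize}
\item for $j<i$, $a_j$ has law $\vec x^{\,j}_n$, and $b_j=\beta_j$;
\item $a_i$ has law $\vec x^{\,i}_t$;
\item all other coordinates, including $b_i$, are uniform.
\end{itemize}
By independence, this sequence is a martingale.

Given allocations $Q^i$ for each $X^i$, let the $t$-th point of stage $i$ receive an item with probability $(\vec q^{\,i}_t)_{a_i}$ if $b_i\neq\beta_i$, and with probability $0$ otherwise. This allocation keeps half of its value for the points of stage $i$, and is worthless to all later stages. So every gap is exactly half of the corresponding gap in $X^i$. The expected MenuGap is therefore
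\[
\Omega(r\sqrt n/k_0)=\Omega(\sqrt{Nr}/\log N)=\Omega(\sqrt{N\log k}/\log^2N).
\]
Finally, add worthless items and repeat the last point to reach exactly $k$ items and $N$ points.
\end{proof}

\section{A Converse to Theorem~\ref{thm:lower}: Large MenuGaps Can Be Witnessed Online}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. We describe a rule which gains whenever the sequence keeps visiting well-separated points. We run it at many scales, and show that a sequence on which every scale fails has small MenuGap. All distances in this section are in $\ell_1$.

\subsection{Description of our rule}\label{sec:rule}

Rules can be averaged. Since $\gap_i^{X,Q}$ is concave in $Q$, a weighted average of rules whose gaps are nonnegative gains at least the weighted average of their gains. All rules below have nonnegative gaps, and any unused weight is placed on the zero allocation.

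Let $\Lambda:=16\ln(k+1)$. Define $\vec\sigma(\vec x)\in[0,\frac12]^k$ by
\[
\sigma_j(\vec x):=\frac1{4\ln(k+1)}\Big(\ln(1+kx_j)+\frac1k\sum_{l=1}^k\ln(1+kx_l)\Big).
\]

\begin{claim}\label{claim:score}
For $\vec x,\vec x\,'\in\Sx_k$, we have $\vec x\cdot(\vec\sigma(\vec x)-\vec\sigma(\vec x\,'))\geq\|\vec x-\vec x\,'\|_1^2/\Lambda$.
\end{claim}
\begin{proof}
Let $\mu:=(\vec x+\vec 1/k)/2$ and $\mu':=(\vec x\,'+\vec 1/k)/2$. The left side equals $2\,\mathrm{KL}(\mu\|\mu')/(4\ln(k+1))$. By Pinsker's inequality, $2\,\mathrm{KL}(\mu\|\mu')\geq\|\mu-\mu'\|_1^2=\|\vec x-\vec x\,'\|_1^2/4$.
\end{proof}

Fix $\delta>0$ and an integer $P\geq1$, and let $J:=\lceil\Lambda/\delta^2\rceil$. The \emph{$(\delta,P)$-rule} runs in phases $j=1,\dots,J$. Each phase begins with no marked points.
\begin{itemize}
\item If $\vec x_i$ is within distance $\delta$ of a point marked in the current phase, skip it.
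\item Otherwise, mark it and set $\vec q_i:=\vec\sigma(\vec x_i)+\frac j{2J}\vec 1$.
\item A phase ends when $P$ points have been marked. If phase $J$ ends, the rule \emph{succeeds} and skips all remaining points.
\end{itemize}

\begin{claim}\label{claim:mark}
If the $(\delta,P)$-rule succeeds, it gains at least $P/2$. If not, its phases split $\{1,\dots,N\}$ into at most $J$ intervals, and the points of each interval are covered by $P$ balls of radius $\delta$.
\end{claim}
\begin{proof}
By Claim~\ref{claim:score}, a marked point prefers its allocation to the earlier ones created in its phase by at least $\delta^2/\Lambda\geq1/J$. It prefers it to those created in earlier phases, and to $\vec 0$, by at least $1/(2J)$. A successful run marks $PJ$ points. The second statement is immediate from the definition.
\end{proof}

\subsection{The Cost of Moving Points}

Let $\theta:=1/2$ if $k=2$, and $\theta:=1$ otherwise. Fix an arbitrary $Q$, with its functions $f_i$. For an interval $I=\{i,\dots,j\}$, write $\Delta_I:=f_j-f_{i-1}\geq0$. The next lemma is the only place where two items are special.

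\begin{lemma}\label{lem:move}
Let $\Part$ be a partition of $\{1,\dots,N\}$ into intervals, and let $\vec x_I,\vec x\,'_I\in\Sx_k$ for each $I\in\Part$. Then
\[
\sum_{I\in\Part}\big(\Delta_I(\vec x_I)-\Delta_I(\vec x\,'_I)\big)\leq\Big(2\sum_{I\in\Part}\|\vec x_I-\vec x\,'_I\|_1\Big)^\theta.
\]
\end{lemma}
\begin{proof}
Every $f_i$ is $1$-Lipschitz, which settles the case $\theta=1$. Now let $k=2$, so that allocations are affine functions of $y\in[0,1]$ with slopes in $[-1,1]$. Write $f^*(b):=\max_{y\in[0,1]}(by-f(y))$. For $I=\{i,\dots,j\}$, define
\[
A_I:=\int_{-1}^1\big(f_{i-1}^*(b)-f_j^*(b)\big)\,db.
\]
The integrand is nonnegative. The $A_I$ telescope, and $0=f_0\leq f_N\leq1$, so $\sum_IA_I\leq2$.

Fix $I$, and let $y,y'$ be its two points. Let $D:=\Delta_I(y)$ and $D':=\Delta_I(y')$, and suppose that $D>D'$. Let $\ell_1$ be an allocation attaining $f_j$ at $y$, and let $\ell_2$ be one attaining $f_{i-1}$ at $y'$. Call their slopes $b_1$ and $b_2$. Then $E:=\ell_1(y)-\ell_2(y)\geq D$, while $\ell_1(y')-\ell_2(y')\leq D'$. Therefore
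\[
|b_1-b_2|\cdot|y-y'|\geq E-D'.
\]
For $\tau\in[0,D/E]$, the function $\ell:=(1-\tau)\ell_1+\tau\ell_2$ lies below $f_j$. If $b$ is its slope, then $f_j^*(b)\leq-\ell(0)$, and so
\[
f_{i-1}^*(b)-f_j^*(b)\geq\ell(y)-f_{i-1}(y)=D-\tau E.
\]
Integrating over these slopes gives
\[
A_I\geq|b_1-b_2|\,\frac{D^2}{2E}
\geq\Big(1-\frac{D'}E\Big)\frac{D^2}{2|y-y'|}
\geq\frac{(D-D')^2}{\|\vec x_I-\vec x\,'_I\|_1}.
\]
The last step uses $E\geq D$, $D'\geq0$ and $\|\vec x_I-\vec x\,'_I\|_1=2|y-y'|$. The lemma now follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define
\[
P_\ell:=2^{\ell+1}T,\qquad W_\ell:=P_1\cdots P_\ell\quad(W_0:=1),\qquad
\delta_\ell:=\sqrt{\Lambda/N}\,\big(4^\ell W_\ell\big)^{1/\theta}.
\]
Let $m$ be the least $\ell\geq1$ with $\delta_\ell\geq2$. Our rule puts weight $2^{-\ell}$ on the $(\delta_\ell,P_\ell)$-rule, for $1\leq\ell<m$. If any of these succeeds, we gain at least $2^{-\ell}P_\ell/2=T$. So suppose that none does. We will show that every $Q$ satisfies
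\begin{equation}\label{eq:goal}
\Gain(X,Q)\leq385\,T\,(N\Lambda)^{\theta/2},
\end{equation}
which is at most $BT$ for a suitable $C$.

We use a chain of partitions of $\{1,\dots,N\}$ into intervals, each refining the next. Let $\Part_0$ consist of singletons, and let $\Part_m$ consist of one interval. For $1\leq\ell<m$, let $\Part_\ell$ be the common refinement of the phases of levels $\ell,\dots,m-1$. Since $\Lambda\geq4$, a level with $\delta_\ell<2$ has at most $2\Lambda/\delta_\ell^2$ phases. Also $\delta_{\ell+1}\geq16\delta_\ell$ and $N=\Lambda/\delta_0^2$. Hence
\[
|\Part_\ell|\leq3\Lambda/\delta_\ell^2\qquad\text{for }0\leq\ell<m.
\]
Define
\[
Z_\ell:=\sum_{I\in\Part_\ell}\max_{i\in I}\Delta_I(\vec x_i).
\]
Then $Z_0=\Gain(X,Q)$ and $Z_m\leq1$.

Let $1\leq\ell\leq m$. In each $I'\in\Part_\ell$, we can choose at most $P_\ell$ of its points as representatives, so that every point of $I'$ is within $2\delta_\ell$ of one of them. For $\ell<m$ this follows from Claim~\ref{claim:mark}. For $\ell=m$, a single representative suffices.

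For each $I\in\Part_{\ell-1}$ contained in $I'$, move the point attaining the maximum in $Z_{\ell-1}$ to its nearest representative. The functions $\Delta_I$ with $I\subseteq I'$ are nonnegative and sum to $\Delta_{I'}$. So after the move, the terms at any one representative total at most $\max_{i\in I'}\Delta_{I'}(\vec x_i)$. Lemma~\ref{lem:move} bounds the cost of the move, and we obtain
\[
Z_{\ell-1}\leq P_\ell Z_\ell+\big(12\Lambda\delta_\ell/\delta_{\ell-1}^2\big)^\theta,
\]
with $1$ in place of $P_\ell$ when $\ell=m$. Therefore:
\begin{align*}
Z_0&\leq W_{m-1}+\sum_{\ell=1}^mW_{\ell-1}\big(12\Lambda\delta_\ell/\delta_{\ell-1}^2\big)^\theta\\
&\leq W_{m-1}+12(N\Lambda)^{\theta/2}\sum_{\ell=1}^mW_{\ell-1}\frac{4^\ell W_\ell}{16^{\ell-1}W_{\ell-1}^2}\\
&=W_{m-1}+12(N\Lambda)^{\theta/2}\sum_{\ell=1}^m32\,T\,2^{-\ell}\\
&\leq385\,T\,(N\Lambda)^{\theta/2}.
\end{align*}
The first line unrolls the recursion. The second substitutes for $\delta_\ell$, and the third for $P_\ell$. The last uses $W_{m-1}\leq(N\Lambda)^{\theta/2}$, which is trivial if $m=1$ and otherwise follows from $\delta_{m-1}<2$. This proves \eqref{eq:goal}, and with it the first statement.

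For the bound on $R_k(N)$, average with equal weights the rules for all powers of two $T\leq N$, together with the rule $\vec q_i=\vec 1$. If $\MG(X)\leq B$, the last rule gains $1\geq\MG(X)/B$. Otherwise, the largest such $T$ with $BT<\MG(X)$ is at least $\MG(X)/(2B)$. We averaged $O(\log N)$ rules, so $R_k(N)=O(B\log N)$.
\end{proof}

\section{Conclusion}

The MenuGap framework captures every infinite separation~\cite{PSW22}, but the allocations it needs cannot be supplied by any online rule (Theorem~\ref{thm:infinite}), or by any continuous one (Corollary~\ref{cor:continuous}). In our example, the whole advantage over bundling comes from designing the options of low types with knowledge of the high types. With two items and $N$ types, this knowledge is worth a factor of $N^{1/4}$ in MenuGap, up to a logarithm.

Two questions remain. The first is the exponent of $R_k(N)$ for fixed $k\geq3$, which we have placed between $\frac12-\frac1{2k}$ and $\frac12$. The second is whether the factor $\log N$ in the bound on $R_2(N)$ is needed. It arises only from guessing the target $T$.

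\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:revenue}]
Write $g_i:=\max\{0,\gap_i^{X,Q}\}$. Suppose that type $i$ buys $(\vec q_i,p_i)$, either from an online seller or from a fixed menu. Let $p_0:=0$ and $m_i:=\max_{0\leq j\leq i}p_j$. Type $i$ could have bought the option $j<i$ which attains its gap, so $p_i\leq m_{i-1}+2^{i-1}g_i$. Hence $m_i\leq\sum_{j\leq i}2^{j-1}g_j$, and
\[
\sum_i2^{-i}p_i\leq\sum_j2^{j-1}g_j\sum_{i\geq j}2^{-i}\leq\sum_jg_j.
\]
This proves both upper bounds.

Conversely, given $Q$, let $\pi_0:=0$ and $\pi_i:=2^{i-2}g_i$. Call $i\geq1$ a \emph{record} if $\pi_i>\pi_j$ for all $j<i$, and add $(\vec q_i,\pi_i)$ to the menu at each record. This is online if $Q$ is. For a record $i$ and $0\leq j<i$,
\[
\vec v_i\cdot(\vec q_i-\vec q_j)\geq2\pi_i>\pi_i-\pi_j.
\]
So type $i$ buys its own option or, if later ones are available, possibly a more expensive one. It contributes at least $2^{-i}\pi_i=g_i/4$ to the revenue.

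If $i$ is not a record, then either $g_i=0$, or $g_i\leq2^{j-i}g_j$ for the last record $j<i$. So the records account for at least half of $\sum_ig_i$, and the revenue is at least $\Gain(X,Q)/8$. Using the menu built from a finite prefix as a fixed mechanism, and letting the prefix grow, gives $\Rev(\D_X)\geq\MG(X)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}(c)]
Let $U$ be the supremum of $\sum_n(y_{t_n}-y_{t_{n-1}})^2$ over all increasing sequences of times. Take an aligned $Q$, and let $t_1<t_2<\cdots$ be the times with positive gap. Write $\vec q_{t_n}=\gamma_n\vec u_n$, where $\vec u_n:=\vec x_{t_n}/\|\vec x_{t_n}\|_2$ and $0\leq\gamma_n\leq\sqrt2$.

The angle of $(y,1-y)$ changes with $y$ at rate at most $2$. So $1-\vec u_n\cdot\vec u_{n-1}\leq2(y_{t_n}-y_{t_{n-1}})^2$. Since $\|\vec x_{t_n}\|_2\leq1$, the first positive gap is at most $\gamma_1$, and the $n$-th is at most
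\[
\vec u_n\cdot(\gamma_n\vec u_n-\gamma_{n-1}\vec u_{n-1})
\leq\gamma_n-\gamma_{n-1}+2\sqrt2\,(y_{t_n}-y_{t_{n-1}})^2.
\]
Summing gives $\AG(X)\leq\sqrt2\,(1+2U)$.

Let $O_t:=\sup_{u,v\geq t}|y_u-y_v|$. For $t\leq v$, we have $(y_v-y_{t-1})^2-(y_v-y_t)^2\leq2s_tO_{t-1}$. Telescoping within each increment gives $U\leq2\sum_ts_tO_{t-1}$. By Doob's $L^2$ inequality,
\[
\E[O_{t-1}]\leq4\Big(\sum_{u\geq t}\frac1{(16u)^2}\Big)^{1/2}\leq\frac14\sqrt{2/t}.
\]
Hence $\E[U]\leq\frac{\sqrt2}{32}\sum_tt^{-3/2}<\frac18$, and $\E[\AG(X)]<\frac54\sqrt2<2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lookahead} and Corollary~\ref{cor:continuous}}

\begin{proof}[Proof of Theorem~\ref{thm:lookahead}]
We repeat the points of the walk from Section~\ref{sec:infinite}, so that the rule sees at most one step ahead. Let $i_0:=0$, $i_1:=1$ and $i_{t+1}:=1+\max_{i\leq i_t}L(i)$. Put $\vec x_i:=y_t$ for $i_{t-1}<i\leq i_t$. By Observation~\ref{obs:gain}, $\MG(X)=\infty$ almost surely.

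Fix a rule with lookahead $L$ and its seed, and write $\phi_t:=f_{i_t}$. The function $\phi_t$ is convex, $1$-Lipschitz in $y$, and determined by $y_1,\dots,y_{t+1}$. The gain on the $t$-th block is $G_t:=\phi_t(y_t)-\phi_{t-1}(y_t)$. Consider the potential
\[
\Phi_t:=\phi_t(y_{t+1}-s_{t+1})+\phi_t(y_{t+1}+s_{t+1}).
\]
Both arguments are within $2s_{t+1}\leq\frac14\min\{y_t,1-y_t\}$ of $y_t$, so they lie in $[0,1]$ and $0\leq\Phi_t\leq2$. We have:
\begin{align*}
\E[\Phi_t-G_t]&\geq\E\sum_\pm\phi_{t-1}(y_{t+1}\pm s_{t+1})\\
&\geq\E\sum_\pm\phi_{t-1}(y_t\pm s_{t+1})\\
&\geq\E[\Phi_{t-1}]-2\,\E[s_t-s_{t+1}].
\end{align*}
The first line holds because $\phi_t\geq\phi_{t-1}$ and one of the two arguments equals $y_t$. The second is Jensen's inequality, as $\phi_{t-1}$ and $s_{t+1}$ are determined by $y_1,\dots,y_t$. The third uses the Lipschitz bound and $s_{t+1}\leq s_t$. Summing over $t$ gives $\E\sum_tG_t\leq2+2s_1=17/8$.
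\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
Let $\varepsilon_i:=2^{-i}/8$. The space of sequences is compact, so each $\vec q_i(\cdot)$ is uniformly continuous. Hence there are $L(i)\geq i$ and a function $\vec q\,'_i$ of $\vec x_1,\dots,\vec x_{L(i)}$, with values in $[0,1]^2$, such that $\|\vec q\,'_i-\vec q_i(X)\|_\infty\leq\varepsilon_i$ for all $X$. Put
\[
\eta_i:=\varepsilon_i+2\sum_{1\leq j<i}\varepsilon_j\leq\tfrac14,
\qquad
\vec q\,''_i:=\tfrac45\big(\vec q\,'_i+\eta_i\vec 1\big)\in[0,1]^2.
\]
This defines a rule $Q''$ with lookahead $L$. We have $\eta_i\geq\varepsilon_i$, and $\eta_i-\eta_j\geq\varepsilon_i+\varepsilon_j$ for $1\leq j<i$. So $\gap_i^{X,Q''}\geq\frac45\gap_i^{X,Q(X)}$ for every $i$.

On the sequence of Theorem~\ref{thm:lookahead}, it follows that $\E[\Gain(X,Q(X))]\leq\frac54\cdot\frac{17}8<3$. Since $\MG(X)=\infty$ almost surely, some realization has both required properties.
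\end{proof}

\end{document}
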